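# SMALL SHIFTS OF EXTREMAL SYSTEMS AND EXACT CALCULUS OF SUPPORT FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two convex sets form an extremal system if arbitrarily small shifts of one of them make them disjoint. For such systems the exact formula for the support function of the intersection may fail. We ask when an arbitrarily small shift can instead keep the sets intersecting and restore the formula at a prescribed functional. We prove that a closed convex subset of a Banach space allows this against every closed convex partner if and only if it is weakly compact, or has an affine hull of finite codimension, or lies in a line. The case of finite codimension requires no interiority or compactness, and the partner need not be closed. Applications include a characterization of reflexivity and the existence of Lagrange multipliers, for a dense set of right-hand sides, in convex programs ordered by a closed generating cone.

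## 1. Introduction

The calculus rules of convex analysis rest on *qualification conditions*. A model case is the formula
$$\sigma_{\Omega\cap\Theta}(x^*)=\min\big\{\sigma_\Omega(x_1^*)+\sigma_\Theta(x_2^*)\ \big|\ x_1^*+x_2^*=x^*\big\}\tag{1.1}$$
for support functions of intersecting convex sets. It expresses strong duality for the problem of maximizing $x^*$ over $\Omega\cap\Theta$. Mordukhovich and Nam [16, Theorem 4.1] proved (1.1) when one of the sets is bounded and $0\in\operatorname{int}(\Omega-\Theta)$. For closed sets in Banach spaces boundedness is unnecessary [3]. By [16, Theorem 2.2], the interiority condition fails precisely when the sets form an *extremal system*, that is, when $(\Omega+a)\cap\Theta=\emptyset$ for some vectors $a$ of arbitrarily small norm.

Much is known about (1.1) beyond this condition. Generalized interiors are used in [3, 5], closedness conditions in the dual space in [4], and facial reduction in finite dimensions in [19]. The necessity of interiority conditions is studied in [11]. In these results the position of the sets is fixed.

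The definition of extremality suggests another question. A small shift can always pull an extremal system apart. *Can a small shift also repair it, so that the sets still meet and* (1.1) *holds at a given $x^*$?* In finite dimensions it suffices to shift into the relative interior of $\Theta-\Omega$. If $\Omega$ is weakly compact and $\Theta$ is closed, a positive answer follows from the Brøndsted–Rockafellar theorem [8]. In general the relative interior may be empty and the optimal value need not be semicontinuous in the shift, so neither argument applies. To the best of our knowledge, the question has not been considered in this generality.

The goal of this paper is to determine, in every Banach space, all closed convex sets $\Omega$ for which the repair is possible against every closed convex $\Theta$. They are the weakly compact sets, the sets whose affine hull has finite codimension, and the subsets of lines (Theorem 4.2). The second class is handled by a subdifferentiability theorem that assumes no semicontinuity. For each set outside the three classes we construct a partner such that, after every small shift that keeps the sets intersecting, (1.1) fails and the normal cone intersection rule fails at *every* common point.

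Section 2 introduces exact shifts, proves the sufficient conditions, and applies them to convex programming. Section 3 constructs families of functionals that do not attain their suprema. Section 4 contains the characterization and its consequences, including one for convex separation.

Throughout, $X$ is a real Banach space, and $\mathbb B$, $\mathbb B^*$ are the closed unit balls of $X$, $X^*$. For a nonempty convex set $C\subset X$ and $x\in C$ we write
$$\sigma_C(x^*):=\sup_{y\in C}x^*(y),\qquad |x^*|_C:=\sup_{y\in C}|x^*(y)|,\qquad N(x;C):=\{x^*\mid x^*(x)=\sigma_C(x^*)\}.$$
We put $L(C):=\operatorname{span}(C-C)$, with *no closure taken*, and denote its algebraic dimension and codimension by $\dim C$ and $\operatorname{codim}C$. Intersecting $C$ with a ball centered in $C$ does not change $L(C)$. A function $\varphi\colon X\to[-\infty,\infty]$ is convex if its epigraph is convex, and $\operatorname{dom}\varphi:=\{\varphi<\infty\}$. Its subdifferential $\partial\varphi(x)$ is taken to be empty unless $\varphi(x)$ is finite. Seminorms may take the value $\infty$.

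## 2. Exact Shifts of Extremal Systems

We first name the property under study.

**Definition 2.1 (exact shifts).** Let $\Omega,\Theta\subset X$ be convex. A vector $a$ is a *feasible shift* if $(\Omega+a)\cap\Theta\ne\emptyset$. A feasible shift is *exact* for $x^*\in X^*$ if there are $x_1^*,x_2^*\in X^*$ with
$$x_1^*+x_2^*=x^*\quad\text{and}\quad\sigma_{(\Omega+a)\cap\Theta}(x^*)=\sigma_{\Omega+a}(x_1^*)+\sigma_\Theta(x_2^*).\tag{2.1}$$
A nonempty closed convex set $\Omega$ has the *shift property* if, for every closed convex $\Theta$ meeting $\Omega$ and every $x^*$, there are exact shifts of arbitrarily small norm. It has the *strong shift property* if this holds for every convex $\Theta$ meeting $\Omega$, closed or not.

The shifts may depend on $x^*$. Translating $\Theta$ shows that these properties amount to the density of exact shifts in the set $\Theta-\Omega$ of feasible ones. The inequality "$\le$" in (2.1) holds for every decomposition of $x^*$. In particular, a shift is exact whenever the left-hand side is infinite.

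The following standard fact about convex series (cf. [14]) is used in both halves of the paper.

**Lemma 2.2 (spans of bounded sets).** *Let $C\subset X$ be nonempty, bounded, closed, and convex.*

**(i)** *If $\operatorname{codim}C<\infty$, then $L(C)\cap r\mathbb B\subset C-C$ for some $r>0$.*

**(ii)** *If $0\in C$ and $L(C)\ne X$, then $\inf\{|u|_C\mid u\in X^*,\ \|u\|=1\}=0$.*

**Proof.** The bounded symmetric set $C-C$ contains all countable convex combinations of its points. Hence its gauge is a norm on $L(C)$ for which absolutely convergent series converge. Denote the resulting Banach space by $Y$ and its continuous inclusion into $X$ by $j$.

In case (i), take a finite-dimensional complement $F$ of $L(C)$ and apply the open mapping theorem to the addition map $Y\times F\to X$. In case (ii), note that $\|j^*u\|\ge|u|_C$. If the infimum were positive, then $j^*$ would be bounded below and $j$ would be surjective. $\square$

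The next theorem is the basis of our positive results.

**Theorem 2.3 (subgradients without lower semicontinuity).** *Let $\varphi\colon X\to[-\infty,\infty]$ be convex and bounded above on a nonempty bounded closed convex set $C$ with $\operatorname{codim}C<\infty$. Put*
$$\Sigma:=\{x\in X\mid \varphi(x)=-\infty\ \text{ or }\ \partial\varphi(x)\ne\emptyset\}.$$

**(i)** *If $L(C)=L(\operatorname{dom}\varphi)$, then $\Sigma\cap C\neq\emptyset$.*

**(ii)** *In any case, $\Sigma$ is dense in $\operatorname{dom}\varphi$.*

**Proof.** To prove (i), suppose first that $\varphi$ is unbounded below on $C$. Choose $c_n\in C$ with $\varphi(c_n)\le-4^n$ and put $c:=\sum_{n\ge1}2^{-n}c_n\in C$. For each $n$ we have $c\in2^{-n}c_n+(1-2^{-n})C$, so $\varphi(c)\le-2^n+\max\{0,\sup_C\varphi\}$. Thus $\varphi(c)=-\infty$ and $c\in\Sigma$.

In the remaining case we may rescale $\varphi$ and add a constant so that $0\le\varphi\le1$ on $C$. We claim that some $x\in C$ satisfies
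$$\varphi\big((1-t)x+tc\big)\ge\varphi(x)-t\quad\text{for all }c\in C,\ t\in[0,1].\tag{2.2}$$
Start from any $x_0\in C$. Given $x_n\in C$, consider the set
$$T_n:=\big\{t\in[0,1]\ \big|\ \varphi\big((1-t)x_n+tc\big)\le\varphi(x_n)-t\ \text{ for some }c\in C\big\},$$
which contains $0$. Choose $t_n\in T_n$ with $t_n\ge\frac12\sup T_n$ and a corresponding point $c_n$. Put $x_{n+1}:=(1-t_n)x_n+t_nc_n$. Then $\sum t_n\le1$. Since $C$ is bounded and closed, $x_n$ converges to some $x\in C$.

Let $\tau_n:=\sum_{i\ge n}t_i$. The convex set $C-x_n$ contains $0$, and
$$x_{m+1}-x_n=(1-t_m)(x_m-x_n)+t_m(c_m-x_n).$$
Induction on $m>n$ gives $x_m-x_n\in(t_n+\dots+t_{m-1})(C-x_n)\subset\tau_n(C-x_n)$. Passing to the limit and using the convexity of $\varphi$, we obtain
$$x\in(1-\tau_n)x_n+\tau_nC,\qquad\varphi(x)\le\varphi(x_n)+\tau_n.\tag{2.3}$$

Suppose that (2.2) fails. Then $y=(1-t)x+tc$ satisfies $\varphi(y)\le\varphi(x)-t-\delta$ for some $c\in C$, $t\in(0,1]$, and $\delta>0$. Put $t_n':=t+(1-t)\tau_n$. By (2.3),
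$$y\in(1-t_n')x_n+t_n'C,\qquad\varphi(y)\le\varphi(x_n)-t_n'+2\tau_n-\delta .$$
For all large $n$ this gives $t_n'\in T_n$, and hence $t_n\ge t/2$. This contradicts $\sum t_n\le1$ and proves (2.2).

Now take $r$ from Lemma 2.2(i) and any $y\in\operatorname{dom}\varphi$ with $y\ne x$. Since $y-x\in L(C)$, we can write $y-x=s(c-c')$ with $s:=\|y-x\|/r$ and $c,c'\in C$. The point
$$z:=\frac{x+sc}{1+s}=\frac{y+sc'}{1+s}$$
belongs to $C$. Applying (2.2) to the first expression and convexity to the second yields
$$\varphi(x)-s\le(1+s)\varphi(x)-s\le(1+s)\varphi(z)\le\varphi(y)+s.$$
Therefore $\varphi(y)\ge\varphi(x)-(2/r)\|y-x\|$ for all $y\in X$. Separating the epigraph of $\varphi$ from the open convex set $\{(y,\mu)\mid\mu<\varphi(x)-(2/r)\|y-x\|\}$ produces a subgradient at $x$. This proves (i).

For (ii), fix $\bar x\in\operatorname{dom}\varphi$ and $\varepsilon>0$. Since $\operatorname{codim}C<\infty$, there is a finite set $F\subset\operatorname{dom}\varphi$ containing $\bar x$ such that $C':=\operatorname{co}(C\cup F)$ satisfies $L(C')=L(\operatorname{dom}\varphi)$. The set $C'$ is bounded and closed, and $\varphi$ is bounded above on it. It remains to apply (i) to $C'\cap(\bar x+\varepsilon\mathbb B)$. $\square$

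**Theorem 2.4 (sufficient conditions for the shift property).** *Let $\Omega\subset X$ be nonempty, closed, and convex.*

**(i)** *If $\operatorname{codim}\Omega<\infty$ or $\Omega$ is a singleton, then $\Omega$ has the strong shift property.*

**(ii)** *If $\Omega$ is weakly compact or $\dim\Omega\le1$, then $\Omega$ has the shift property.*

**Proof.** Fix a convex set $\Theta$, a point $\bar x\in\Omega\cap\Theta$, and $x^*\in X^*$. The value function
$$\varphi(a):=\inf\{-x^*(\omega)\mid\omega\in\Omega,\ \omega+a\in\Theta\}$$
is convex with domain $\Theta-\Omega$, and on this domain $\sigma_{(\Omega+a)\cap\Theta}(x^*)=x^*(a)-\varphi(a)$. Thus $a$ is exact if $\varphi(a)=-\infty$.

The shift $a$ is also exact if there is $y^*\in\partial\varphi(a)$. Indeed, for $\omega\in\Omega$ and $x\in\Theta$ we have
$$-x^*(\omega)\ge\varphi(x-\omega)\ge\varphi(a)+y^*(x-\omega-a).$$
This rearranges to $(x^*-y^*)(\omega+a)+y^*(x)\le x^*(a)-\varphi(a)$, which gives (2.1) with $x_2^*=y^*$.

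Suppose that $\operatorname{codim}\Omega<\infty$. Since $\varphi(\bar x-\omega)\le-x^*(\omega)$ for $\omega\in\Omega$, Theorem 2.3(ii) applies with $C:=(\bar x-\Omega)\cap\mathbb B$. It yields exact shifts arbitrarily close to $0$. If $x^*$ is constant on $\Omega$, in particular if $\Omega$ is a singleton, then $\varphi$ is constant on its domain and $0\in\partial\varphi(0)$. This proves (i).

For (ii), let $\Theta$ be closed. The Brøndsted–Rockafellar theorem [8] states that a proper lower semicontinuous convex function on a Banach space is subdifferentiable on a dense subset of its domain. Consider sequences satisfying
$$a_j\to a,\qquad\omega_j\in\Omega,\qquad\omega_j+a_j\in\Theta,\qquad\inf_jx^*(\omega_j)>-\infty.$$
If every such sequence $(\omega_j)$ is relatively weakly compact, then $\varphi$ is proper and lower semicontinuous, because both sets are weakly closed. This settles the case of weakly compact $\Omega$.

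Finally, let $\Omega\subset\bar x+\mathbb Re$. Since the case of constant $x^*$ has been treated, we may assume $x^*(e)=1$. If $e$ is a recession direction of both sets, then $\varphi(0)=-\infty$. Otherwise write $\omega_j=\bar x+t_je$. The numbers $t_j$ are bounded below. They are also bounded above, since a subsequence tending to $\infty$ would make $e$ a recession direction of both sets. Hence $(\omega_j)$ is relatively compact. $\square$

Theorem 2.3 applies directly to convex programs whose ordering cone has empty interior, such as the positive cone of $L^p[0,1]$ for $1\le p<\infty$.

**Corollary 2.5 (Lagrange multipliers without Slater points).** *Let $X$ be ordered by a closed convex cone $P$ with $P-P=X$. Let $Q$ be a convex subset of a vector space, let $f\colon Q\to\mathbb R$ be convex, and let $G\colon Q\to X$ be convex with respect to the order. Suppose that $G(q)\le b_0$ for some $q\in Q$. Then for every $\varepsilon>0$ there are $b\ge b_0$ with $\|b-b_0\|\le\varepsilon$ and $y^*\in X^*$, nonnegative on $P$, such that*
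$$\inf\{f(q)\mid q\in Q,\ G(q)\le b\}=\inf_{q\in Q}\big\{f(q)+y^*(G(q)-b)\big\}.$$

**Proof.** The left-hand side is a convex nonincreasing function $\varphi(b)$. It is bounded above on $C:=b_0+(P\cap\varepsilon\mathbb B)$, and $L(C)=X$. Take $b\in\Sigma\cap C$ from Theorem 2.3(i). If $\varphi(b)=-\infty$, put $y^*=0$. Otherwise choose $-y^*\in\partial\varphi(b)$. Monotonicity gives $y^*\ge0$ on $P$, which implies "$\ge$". The reverse inequality follows from $f(q)\ge\varphi(G(q))\ge\varphi(b)-y^*(G(q)-b)$. $\square$

**Remark 2.6 (comparison with variational principles).** The passage from subgradients of a value function to dual solutions is classical [18], and Theorem 2.4(ii) is a routine consequence of [8]. For cones with empty interior, Araujo and Monteiro [2] characterize the existence of multipliers at a fixed right-hand side. The iteration leading to (2.2) follows the scheme of Ekeland [10] and Brézis and Browder [7]. The additional idea here is to measure a step by its weight $t$ in a convex combination instead of by its norm. Convexity then supplies (2.3), which replaces lower semicontinuity, and finite codimension converts (2.2) into a norm estimate.

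## 3. Families of Nonsupporting Functionals

By James's theorem [13], a bounded closed convex set that is not weakly compact admits a functional that does not attain its supremum on it. We need a functional that retains this property under all perturbations from a prescribed family.

**Theorem 3.1 (simultaneous nonattainment).** *Let $C\subset\mathbb B$ be closed and convex, and let its weak$^*$ closure in $X^{**}$ contain a point $z$ with $\operatorname{dist}(z,X)>\alpha>0$. Let $K\subset X^*$ be totally bounded for the seminorm $|\cdot|_C$, with $|k|_C\le\alpha/4$ for all $k\in K$. Then there is $\ell\in2\mathbb B^*$ such that none of the functionals $\ell+k$, $k\in K$, attains its supremum on $C$.*

**Proof.** Write $\sigma:=\sigma_C$. This function is $1$-Lipschitz for $|\cdot|_C$, and $|\cdot|_C\le\|\cdot\|$.

*Step 1: a triangular system.* For a finite-dimensional subspace $F\subset X$, the norm of $z$ on $F^\perp$ equals $\operatorname{dist}(z,F)>\alpha$. We can therefore choose $f_n\in\mathbb B^*$ and $x_n\in C$ alternately so that
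$$z(f_n)>\alpha,\qquad f_n(x_j)=0\ \ (j<n),\qquad f_n(x_j)>\alpha\ \ (j\ge n).$$
Let $W$ be the intersection of the weak$^*$ closures of the sets $\operatorname{co}\{f_m\mid m\ge n\}$. It is a nonempty subset of $\mathbb B^*$ whose elements vanish at every $x_j$. Evaluation at $x_j$ for large $j$ gives
$$\sigma(g-w)\ge\alpha\quad\text{for all }g\in\operatorname{co}\{f_n\},\ w\in W.\tag{3.1}$$
This remains true when we pass to a subsequence of $(f_n)$ and redefine $W$ accordingly.

*Step 2: independence of the limit functional.* Let $E$ be the $|\cdot|_C$-closure in $X^*$ of the span of $K\cup\{f_n\}$. It is separable for this seminorm. We pass to a subsequence for which
$$\sigma(p-tw)=\sigma(p-tw')\quad\text{for all }p\in E,\ t\ge0,\ w,w'\in W.\tag{3.2}$$
To do so, take a sequence $(p_j)$ all of whose tails are dense in $E$. At stage $j$, let $\psi_j(x):=\liminf_nf_n(x)$ along the current subsequence, and let $\beta_j:=\sup_C(p_j-\psi_j)$. Choose $d_j\in C$ with $(p_j-\psi_j)(d_j)>\beta_j-1/j$, and pass to a further subsequence along which $f_n(d_j)\to\psi_j(d_j)$.

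For the diagonal subsequence, each $w\in W$ satisfies $w\ge\psi_j$ and $w(d_j)=\psi_j(d_j)$. Hence $\beta_j-1/j<\sigma(p_j-w)\le\beta_j$. Density and positive homogeneity give (3.2).

*Step 3: the induction.* Call a set a *block set* if it has the form $\operatorname{co}\{g_m\mid m\ge1\}$ with $g_m\in\operatorname{co}\{f_i\mid i\ge m\}$. Let $\Phi$ be a bounded convex function on such a set, and let $\delta>0$. Then $\Phi$ has oscillation at most $\delta$ on some block subset. Indeed, the infima of $\Phi$ over $\operatorname{co}\{g_i\mid i\ge m\}$ increase to a number $\beta$, and exceed $\beta-\delta/2$ for $m\ge m_0$. Choose
$$g_m'\in\operatorname{co}\{g_i\mid i\ge m+m_0\}\quad\text{with}\quad\Phi(g_m')<\beta+\delta/2.$$
Then $|\Phi-\beta|<\delta/2$ on $\operatorname{co}\{g_m'\}$. By repetition, the same can be achieved for finitely many functions at once.

Fix $w\in W$ and put $c_n:=(1+2^{-n})\alpha/4$. We construct block sets $G_0\supset G_1\supset\cdots$ and points $h_n\in G_n\subset\operatorname{co}\{f_m\mid m\ge n\}$ for $n\ge1$. With $s_n:=\sum_{i=1}^n2^{-i}(h_i-w)$ and $s_0:=0$, they will satisfy
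$$\sigma\big(k+s_n+2^{-n}(g-w)\big)-\sigma(k+s_n)\ge2^{-n}c_n\quad\text{for all }k\in K,\ g\in G_n.\tag{3.3}$$
For $n=0$ and $G_0:=\operatorname{co}\{f_m\}$, this follows from (3.1) and $|k|_C\le\alpha/4$.

Assume (3.3) for some $n$, and put
$$\Phi_k(g):=\sigma\big(k+s_n+2^{-n}(g-w)\big),\qquad\delta:=2^{-n-1}(c_n-c_{n+1}).$$
Apply the observation above, with $\delta/3$, to the functions $\Phi_k$ for $k$ in a finite $\delta/3$-net of $K$. We obtain a block set $G_{n+1}\subset G_n$ on which every $\Phi_k$, $k\in K$, has oscillation at most $\delta$. Discarding finitely many generators, we may assume $G_{n+1}\subset\operatorname{co}\{f_m\mid m\ge n+1\}$. Pick any $h_{n+1}\in G_{n+1}$. For $k\in K$ and $g\in G_{n+1}$,
$$\sigma\big(k+s_{n+1}+2^{-n-1}(g-w)\big)=\Phi_k\Big(\frac{h_{n+1}+g}2\Big)\ge\Phi_k(h_{n+1})-\delta,$$
while convexity gives
$$\sigma(k+s_{n+1})\le\tfrac12\sigma(k+s_n)+\tfrac12\Phi_k(h_{n+1}).$$
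By (3.3), the difference of the two left-hand sides is at least $2^{-n-1}c_n-\delta=2^{-n-1}c_{n+1}$. This completes the induction.

*Step 4: conclusion.* The functional $r_n:=\sum_{i>n}2^{n-i}h_i$ lies in the norm closure of $G_n$. Hence $r_n\in E$, and (3.3) holds with $g=r_n$. Any weak$^*$ cluster point $w'$ of $(r_n)$ belongs to $W$. Both arguments of $\sigma$ in (3.3) have the form $p-tw$ with $p\in E$ and $t\ge0$. By (3.2), the inequality is preserved if we replace $w$ by $w'$ everywhere, including in $s_n$. We make this replacement and set
$$\ell:=r_0-w'=s_n+2^{-n}(r_n-w').$$
Then $\|\ell\|\le2$. If $\ell+k$ attained its supremum at $x\in C$, we would have
$$2^{-n}(r_n-w')(x)=\sigma(\ell+k)-(k+s_n)(x)\ge\sigma(\ell+k)-\sigma(k+s_n)\ge2^{-n}\alpha/4$$
for all $n$. This is impossible, since $w'$ is a weak$^*$ cluster point of $(r_n)$. $\square$

**Remark 3.2 (on James's theorem).** The triangular system, the subsequence argument of Step 2, and the use of an infinite convex combination come from James [13] and Pryce [17]; see also the exposition [15]. Versions of James's theorem with geometric restrictions on the functionals are given in [9]. The adaptation needed here is the stabilization in Step 3, which lets one choice of $h_{n+1}$ serve all $k\in K$.

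Infinite codimension supplies the family to which Theorem 3.1 will be applied.

**Lemma 3.3 (seminorms for sets of infinite codimension).** *Let $\Omega$ be closed and convex with $0\in\Omega$ and $\operatorname{codim}\Omega=\infty$. There are a closed subspace $Z\supset\Omega$ and $u_n\in Z^*$ with $|u_n|_{\Omega\cap\mathbb B}\le1/n$ such that the lower semicontinuous seminorm $\gamma:=\sup_n|u_n|$ on $Z$ has the following properties:*

**(i)** *$D:=\operatorname{dom}\gamma$ is a proper dense subspace of $Z$ containing $\Omega$.*

**(ii)** *The symmetric convex set $V:=\{v\in Z^*\mid v\le\gamma\}$ is totally bounded for $|\cdot|_{\Omega\cap\mathbb B}$.*

*If $X$ is separable, one can take $Z=X$.*

**Proof.** Choose a sequence $(z_j)$ whose span is infinite-dimensional modulo $L(\Omega)$, and which is dense in $X$ if $X$ is separable. Let $Z$ be the closed span of $\Omega\cup\{z_j\}$. The set $C_n:=\operatorname{co}\big((\Omega\cap\mathbb B)\cup\{z_1,\dots,z_n\}\big)$ is bounded and closed, and $L(C_n)\ne Z$. Lemma 2.2(ii) gives $u_n\in Z^*$ with $\|u_n\|=n$ and $|u_n|_{C_n}\le1/n$. Then $D$ contains $\Omega$ and all $z_j$, while $D\ne Z$ by the uniform boundedness principle.

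The bounds $|u_n|_{\Omega\cap\mathbb B}\le1/n$ show that $\Omega\cap\mathbb B$ is totally bounded for $\gamma$. On this set the elements of $V$ are uniformly bounded and $1$-Lipschitz for $\gamma$. So (ii) follows from the Arzelà–Ascoli theorem. $\square$

**Lemma 3.4 (normals to seminorm constraints).** *Let $\Gamma$ be a seminorm on $X$ with dense domain, and let $\ell\in X^*$. Every nonzero normal $z^*$ to the set $\{x\mid\Gamma(x)\le\ell(x)+1\}$ has the form $\lambda(y^*-\ell)$ with $\lambda>0$, $y^*\in X^*$, and $y^*\le\Gamma$.*

**Proof.** On the vector space $\operatorname{dom}\Gamma$, the set is defined by one real convex inequality, which is strict at $0$. The Lagrange multiplier rule gives $\lambda\ge0$ such that $z^*-\lambda(\Gamma-\ell)$ is bounded above on $\operatorname{dom}\Gamma$. By positive homogeneity it is nonpositive there. If $\lambda=0$, density forces $z^*=0$. Thus $\lambda>0$, and $y^*:=z^*/\lambda+\ell$ has the required property. $\square$

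## 4. Characterization of the Shift Property

We now show that the sufficient conditions of Section 2 cover all possibilities. The obstruction also concerns the normal cone intersection rule studied in [16, Section 3].

**Theorem 4.1 (persistent failure of the intersection rules).** *Let $\Omega\subset X$ be closed, convex, and not weakly compact, with $\dim\Omega\ge2$ and $\operatorname{codim}\Omega=\infty$. Then there are a closed convex set $\Theta$ meeting $\Omega$, a functional $x^*\in X^*$, and $\rho>0$ such that, for every feasible shift $a\in\rho\mathbb B$, the functional $x^*$ is constant on $(\Omega+a)\cap\Theta$ and*
$$x^*\notin N(x;\Omega+a)+N(x;\Theta)\quad\text{for all }x\in(\Omega+a)\cap\Theta.\tag{4.1}$$
*In particular, none of these shifts is exact for $x^*$. If $\Omega$ is bounded, then $\Theta$ can be chosen bounded.*

**Proof.** If $x^*$ is constant on the intersection and (2.1) holds, then $x_1^*\in N(x;\Omega+a)$ and $x_2^*\in N(x;\Theta)$ at every common point $x$. So constancy and (4.1) do exclude exactness.

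*Step 1: the functional $x^*$.* Translate $\Omega$ so that $0$ is the barycenter of a nondegenerate triangle contained in $\Omega$. If $\Omega$ is bounded, rescale so that $\Omega\subset\mathbb B$. Choose a continuous linear map $T\colon X\to\mathbb R^2$ that is injective on the plane of the triangle.

If $\Omega$ is unbounded, choose $b_j\in\Omega$ with $\|b_j\|\to\infty$ such that $Tb_j/\|b_j\|$ converges, and let $\xi$ be a nonzero linear form on $\mathbb R^2$ vanishing at the limit. If $\Omega$ is bounded, let $\xi$ be any nonzero linear form. Taking for $x^*$ a suitable multiple of $\xi\circ T$, we find $y$ with
$$\pm y\in\Omega,\qquad x^*(y)=1.$$

Put $\Omega_0:=\Omega\cap\ker x^*$. By convexity,
$$R(x):=\frac{x-x^*(x)y}{1+|x^*(x)|}\in\Omega_0\quad\text{for all }x\in\Omega.$$
If $\Omega$ is unbounded, then $\|R(tb_j/\|b_j\|)\|\to t$ for each $t>0$, so $\Omega_0$ is unbounded. If $\Omega$ is bounded, then $\Omega\subset(1+\mu)\Omega_0+[-\mu,\mu]y$ with $\mu:=|x^*|_\Omega$, so $\Omega_0$ is not weakly compact.

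Take $Z,u_n,\gamma,D,V$ from Lemma 3.3. It suffices to construct $\Theta$ in $Z$. Indeed, all feasible shifts then lie in $Z$, and normals in $X^*$ restrict to normals in $Z^*$. We therefore assume $X=Z$.

*Step 2: the functional $\ell$.* After multiplying $\gamma$ by a positive constant if necessary, we find $\ell\in X^*$ and $\eta\in(0,1/4]$ such that the convex set $M:=\ell+\mathbb Rx^*+V$ satisfies
$$M\cap N(\omega;\Omega)=\emptyset\quad\text{whenever }\omega\in\Omega,\ |x^*(\omega)|\le2\eta.\tag{4.2}$$

Suppose first that $\Omega$ is unbounded, and put $\eta:=1/4$. Every element of $M$ majorizes $\ell-\gamma$ on $\Omega_0$, so it is enough to make $\ell-\gamma$ unbounded above there. Choose $y_j\in\Omega_0$ with $1\le\|y_j\|\to\infty$, and put $\hat y_j:=y_j/\|y_j\|\in\Omega\cap\mathbb B$. Note that $\gamma(\hat y_j)\le1$.

If $u_m(\hat y_j)\not\to0$ for some $m$, take for $\ell$ a multiple of $u_m$ with $\limsup_j\ell(\hat y_j)>1$. Otherwise $\gamma(\hat y_j)\to0$, because $|u_n(\hat y_j)|\le1/n$. The vectors $y_j/(1+\gamma(y_j))$ are then unbounded in norm, and the uniform boundedness principle provides $\ell$ that is unbounded above on them. In both cases $\sup_j(\ell-\gamma)(y_j)=\infty$.

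Suppose now that $\Omega\subset\mathbb B$. The weak$^*$ closure of $\Omega_0$ contains a point at distance greater than some $\alpha\in(0,1)$ from $X$. Rescale $\gamma$, and $V$ with it, so that $\gamma\le\alpha/8$ on $\Omega$. Put
$$\eta:=\alpha/200,\qquad C:=\{\omega\in\Omega\mid|x^*(\omega)|\le2\eta\},\qquad K:=[-12,12]x^*+V.$$
Then $C\supset\Omega_0$, the set $K$ is totally bounded for $|\cdot|_C$, and $|k|_C\le24\eta+\alpha/8\le\alpha/4$ for $k\in K$. Let $\ell\in2\mathbb B^*$ be given by Theorem 3.1.

Assume that $\ell+sx^*+v$, with $s\in\mathbb R$ and $v\in V$, attains its supremum over $\Omega$ at some $\omega\in C$. Comparing its values at $\omega$ and $\pm y$ gives
$$|s|(1-2\eta)\le2|\ell+v|_\Omega\le6.$$
Hence $|s|\le12$, and an element of $\ell+K$ attains its supremum on $C$. This contradiction proves (4.2).

*Step 3: the partner.* Since $D\ne X$ and $y\in D$, there is $e\notin D$ with $x^*(e)=1$. Put $\pi x:=x-x^*(x)e$ and define $\Theta:=\Theta_1\cap\Theta_2$, where
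$$\Theta_1:=\{x\mid\gamma(\pi x)\le\ell(x)+1\},\qquad\Theta_2:=\big\{x\ \big|\ |x^*(x)|+\eta\exp(-\ell(x)-1)\le\eta\big\}.$$
Both sets are closed and convex, and $0\in\Omega\cap\Theta_1\cap\operatorname{int}\Theta_2$.

If $x,x'\in(\Omega+a)\cap\Theta$, then $x-x'\in L(\Omega)\subset D$ and $\pi(x-x')\in D$. Thus $x^*(x-x')e\in D$, which forces $x^*(x)=x^*(x')$. This proves the constancy assertion.

*Step 4: normals to the partner.* We claim that
$$-N(x;\Theta)\subset\{\lambda m\mid\lambda\ge0,\ m\in M\}\quad\text{for all }x\in\Theta.\tag{4.3}$$
The right-hand side is a convex cone. Moreover, $N(x;\Theta)=N(x;\Theta_1)+N(x;\Theta_2)$ because $\Theta_1$ meets $\operatorname{int}\Theta_2$. So the two sets can be treated separately.

The set $\Theta_2$ is given by a continuous convex inequality that is strict at $0$. Its normals are therefore nonnegative multiples of subgradients of the constraint function. These subgradients have the form $sx^*-\nu\ell$ with $\nu>0$, so their negatives belong to $\nu M$.

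For $\Theta_1$, the seminorm $\gamma\circ\pi$ has domain $(D\cap\ker x^*)\oplus\mathbb Re$. This domain is dense, since the projection $x\mapsto x-x^*(x)y$ onto $\ker x^*$ maps $D$ onto $D\cap\ker x^*$. By Lemma 3.4, a nonzero normal to $\Theta_1$ equals $\lambda(y^*-\ell)$, where $\lambda>0$ and $y^*\le\gamma$ on $D\cap\ker x^*$. The Hahn–Banach theorem extends this restriction of $y^*$ to a linear form on $D$ dominated by $\gamma$. The extension agrees on $D$ with $y^*-sx^*$ for some $s\in\mathbb R$, so $y^*-sx^*\in V$. Hence $\ell-y^*\in M$, and (4.3) follows.

*Step 5: conclusion.* Put $\rho:=\eta/\|x^*\|$. Let $\|a\|\le\rho$ and $x=\omega+a\in\Theta$ with $\omega\in\Omega$. The constraint defining $\Theta_2$ gives $|x^*(\omega)|\le2\eta$. If (4.1) fails at $x$, then (4.3) yields
$$x^*+\lambda m\in N(\omega;\Omega)\quad\text{for some }\lambda\ge0,\ m\in M.$$
For $\lambda=0$ this contradicts $x^*(\omega)\le1/2<x^*(y)$. For $\lambda>0$ it contradicts (4.2), since $m+x^*/\lambda\in M$. Thus (4.1) holds.

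Finally, if $\Omega\subset\mathbb B$, then $\|x^*\|\ge1$, and so $\Omega+a\subset2\mathbb B$ for $\|a\|\le\rho$. Replacing $\Theta$ by $\Theta\cap3\mathbb B$ changes neither the intersections nor the normal cones in (4.1). $\square$

We arrive at the main result of the paper.

**Theorem 4.2 (sets with the shift property).** *Let $\Omega$ be a nonempty closed convex subset of a Banach space.*

**(i)** *$\Omega$ has the shift property if and only if $\Omega$ is weakly compact, or $\operatorname{codim}\Omega<\infty$, or $\dim\Omega\le1$.*

**(ii)** *$\Omega$ has the strong shift property if and only if $\operatorname{codim}\Omega<\infty$ or $\Omega$ is a singleton.*

**Proof.** Both sufficiency statements are contained in Theorem 2.4, and the necessity in (i) follows from Theorem 4.1.

For the necessity in (ii), let $\operatorname{codim}\Omega=\infty$, and suppose that $\Omega$ is not a singleton. After a translation there are $y$ and $x^*$ with $\pm y\in\Omega$ and $x^*(y)=1$. There is also a discontinuous linear form $\psi$ vanishing on $L(\Omega)$. If $L(\Omega)$ is closed, take one that factors through the infinite-dimensional quotient. Otherwise take any form that vanishes on $L(\Omega)$ but not on its closure.

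The convex set
$$\Theta:=\{x\mid x^*(x)=\psi(x),\ |x^*(x)|<1/4\}$$
contains $0$ and is dense in the open slab $\{|x^*|<1/4\}$. Hence all its normal cones are trivial. On $(\Omega+a)\cap\Theta$ the functional $x^*$ has the constant value $\psi(a)$. If $|x^*(a)|\le1/4$, then every point $x$ of this intersection satisfies $x^*(x)<1/4<x^*(y+a)$. Thus (4.1) holds, and no such shift is exact. $\square$

**Corollary 4.3 (reflexivity and finite dimension).** *Let $X$ be a Banach space.*

**(i)** *$X$ is reflexive if and only if every two intersecting bounded closed convex subsets of $X$ admit arbitrarily small exact shifts for every $x^*\in X^*$.*

**(ii)** *$X$ is finite-dimensional if and only if the same holds without the boundedness assumption.*

**Proof.** The "only if" parts follow from Theorem 2.4. If $X$ is infinite-dimensional, apply Theorem 4.1 to a two-dimensional subspace.

If $X$ is not reflexive, it contains a bounded sequence with no weakly convergent subsequence. Such a sequence has a basic subsequence [1, Theorem 1.5.6]. The closed convex hull of the even terms of that subsequence is bounded, is not weakly compact, and has infinite codimension. Theorem 4.1 supplies a bounded partner. $\square$

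**Remark 4.4 (examples).** The set of probability densities in $L^1[0,1]$ has empty relative interior and is not weakly compact. Its codimension is one, so it has the strong shift property. So does the positive cone of any Banach lattice. The unit ball of $c_0$ has the shift property as a subset of $c$, but not as a subset of $\ell^\infty$. In $\ell^2$, lines and closed discs have the shift property, whereas two-dimensional planes and strips do not.

We conclude with the analogous question for separation. In [16, Corollary 2.6] the Bishop–Phelps theorem is derived from an extremal system in which one set is a singleton. That theorem says that a small shift of the singleton makes the two sets separated while they still meet. Theorem 3.1 shows how far the singleton can be enlarged among bounded sets of infinite codimension.

**Proposition 4.5 (separation after a small shift).** *Let $X$ be separable, and let $\Omega\subset X$ be nonempty, bounded, closed, and convex with $\operatorname{codim}\Omega=\infty$. The following are equivalent:*

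**(i)** *$\Omega$ is weakly compact.*

**(ii)** *Whenever a closed convex set $\Theta$ meets $\Omega$ and forms an extremal system with it, there are arbitrarily small feasible shifts $a$ such that $\sup_{\Omega+a}y^*\le\inf_\Theta y^*$ for some nonzero $y^*\in X^*$.*

**Proof.** Under (i), the convex set $\Theta-\Omega$ is closed and has $0$ on its boundary. By the Bishop–Phelps theorem it has support points $a$ arbitrarily close to $0$. These are the required shifts.

Suppose that (i) fails, and normalize so that $0\in\Omega\subset\mathbb B$. Apply Lemma 3.3 with $Z=X$. After a rescaling of $\gamma$, Theorem 3.1 gives $\ell$ such that no element of $\ell+V$ attains its supremum on $\Omega$. The closed convex set $\Theta:=\{x\mid\gamma(x)\le\ell(x)+1\}$ contains $0$. It forms an extremal system with $\Omega$, because $\Theta-\Omega$ lies in the proper subspace $D$.

Let $a$ be any feasible shift, with common point $x$. A separating functional $y^*\ne0$ would satisfy $y^*\in N(x-a;\Omega)$ and $-y^*\in N(x;\Theta)$. By Lemma 3.4, the second inclusion makes $y^*$ a positive multiple of an element of $\ell+V$. This contradicts the first inclusion. $\square$

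**Remark 4.6 (comparison with supportless sets).** In the last construction, $\Theta-\Omega$ has no support points. Closed convex sets without support points are known in incomplete normed spaces, by work of Borwein and Tingley [6] and of Fonf [12]. Here the space is complete and both sets are closed, and the obstruction comes from the nonclosedness of their difference.
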